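# Numerators versus Denominators for Depth-3 AC⁰ Circuits of Bounded Top Fanin

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Ren and Gu (2017) learn depth-3 circuits of top fanin $K$ by approximating each CNF formula with a rational function whose numerator is constant and whose denominator has degree $\widetilde O(\sqrt n)$. If instead the denominator is constant, the numerator can need degree $n^{1-\delta}$ (Sherstov, 2022). We ask what lies between these extremes: how much numerator degree does a denominator of degree $b$ save?

In this paper we answer the question for polynomial-size OR-AND-OR circuits of every top fanin $K\le n$, up to factors $n^\delta$ for arbitrarily small $\delta$. The answer has two jumps. The numerator degree stays at $n$ until $b$ reaches $n^{1/3}K^{2/3}$, where it drops to $n^{1/3}K^{2/3}$. It then equals $nK^2/b^2$ until $b=\sqrt{nK}$, where it drops from $K$ to $0$. We also determine the maximum threshold degree of these circuits. If each variable occurs in at most $k$ of the $K$ CNF formulae, it is $\min\{n^{1/3}K^{2/3},\,n^{3/5}k^{2/5}\}$, again up to $n^\delta$.

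**Keywords:** AC⁰ Circuits, Rational Functions, Polynomial Threshold Functions, PAC Learning

## 1. Introduction

Klivans and Servedio (2004) show that every polynomial-size DNF formula is computed by a polynomial threshold function (PTF) of degree $\widetilde O(n^{1/3})$, and can therefore be PAC learned in time $2^{\widetilde O(n^{1/3})}$. This degree matches the lower bound of Minsky and Papert (1969). For unrestricted polynomial-size circuits of depth 3, the recent algorithm of Chen et al. (2026) takes time $2^{n-\Omega(n)}$.

Ding et al. (2017) obtain PTFs of degree $\widetilde O(K\sqrt n)$ when the top fanin is $K$, using the rational approximation method of Beigel et al. (1995) and Klivans et al. (2004). Their approximant for a CNF formula has the form $\eta/(\eta+g(x))$, where $g$ has degree $\widetilde O(\sqrt n)$ and approximately counts the violated clauses. All the work is done by the denominator. Some denominator is needed, since Sherstov (2022) constructs CNF formulae that require degree $n^{1-\delta}$ to be approximated by polynomials.

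The closest lower-bound work is by Sherstov (2009, 2015), who treats the two degrees separately in order to bound the threshold degree of particular composed functions. The second paper obtains threshold degree $\Omega(n^{3/7})$ at depth 3. Bun and Thaler (2019) improve this to $\widetilde\Omega(\sqrt n)$, the best published depth-3 bound we know of. Sherstov and Wu (2019) obtain $\widetilde\Omega(n^{(d-1)/(d+1)})$ at depth $d$.

None of these results says which pairs of degrees suffice for the whole class, even when $K=1$. For instance, can a denominator of degree $n^{0.3}$ bring the numerator of every CNF formula down to degree $n^{0.99}$?

### 1.1. Our Results

A Boolean function $C$ has *type $(a,b)$* if there are real polynomials $P,Q$ with $\deg P\le a$ and $\deg Q\le b$ such that $Q\neq0$ and $|P/Q-C|\le\frac13$ everywhere on $\{0,1\}^n$. Every function has types $(n,0)$ and $(0,n)$. A $\Sigma_3$-circuit is an OR of CNF formulae, and a $\Pi_3$-circuit is the negation of one. Throughout,
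$$\Delta=n^{1/3}K^{2/3}.$$

**Theorem 1 (Main Result.)** *Let $1\le K\le n$.*

1. *Every $\Sigma_3$-circuit of top fanin $K$ and size at most $s$, where $s\ge n$, has type $(0,O(\sqrt{nK\log s}))$. For every $t\in[n]$ it also has type*
$$\Big(O\big(\tfrac nt\log s\big),\ O\big(\tfrac nt\log s+K\sqrt{t\log s}\big)\Big).$$

*Conversely, fix $\delta>0$ and let $n$ be sufficiently large.*

2. *There is a polynomial-size $\Sigma_3$-circuit $C$ of top fanin $K$ with the following properties. If $C$ has type $(a,b)$ and $b\le\Delta n^{-\delta}$, then $a>n^{1-\delta}$. If $\neg C$ has type $(a,b)$ and $\min\{a,b\}\le\Delta n^{-\delta}$, then $\max\{a,b\}>n^{1-\delta}$.*
3. *If integers $0\le a\le b$ satisfy $(a+K)(1+b/K)^2\le n^{1-\delta}$, then some polynomial-size $\Sigma_3$-circuit of top fanin $K$ does not have type $(a,b)$.*

For polynomial-size $\Sigma_3$-circuits this gives the following table, whose entries are tight up to an arbitrarily small power of $n$. The middle row follows from part 3 and from part 1 with $t=\Theta(b^2/(K^2\log s))$.

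| Denominator degree $b$ | Worst-case numerator degree |
|---|---|
| $b\le \Delta n^{-\delta}$ | $n$ |
| $\Delta n^{\delta}\le b\le\sqrt{nK}\,n^{-\delta}$ | $nK^2/b^2$ |
| $b\ge\sqrt{nK}\,n^{\delta}$ | $0$ |

So for CNF formulae a denominator of degree $n^{0.33}$ saves essentially nothing, while one of degree $n^{0.34}$ brings the numerator below $n^{1/3}$.

The theorem also settles the question for $\Pi_3$-circuits. They have type $(\widetilde O(\Delta),\widetilde O(\Delta))$, and lowering either degree by a power of $n$ forces the other to be nearly linear.

The same constructions determine the threshold degree. A $\Sigma_3$-circuit has *overlap $k$* if each variable occurs in at most $k$ of its CNF formulae. Taking $k=K$ imposes no restriction.

**Theorem 2** *Let $1\le k\le K\le n$ and $\Gamma=\min\{n^{1/3}K^{2/3},\,n^{3/5}k^{2/5}\}$. Every polynomial-size $\Sigma_3$-circuit of top fanin $K$ and overlap $k$ has threshold degree $O(\Gamma\log n)$. For every $\delta>0$ and all large $n$, some such circuit has threshold degree at least $\Gamma n^{-\delta}$.*

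Thus the degree $\widetilde O(K\sqrt n)$ of Ding et al. (2017) can be replaced by $\widetilde O(K^{2/3}n^{1/3})$, and this is essentially optimal for every $K\le n$. The lower bound exceeds $\sqrt n$ once $K$ passes $n^{1/4}$, even when the CNF formulae share no variables.

**Our Techniques.** The upper bounds are a short combination of known tools. The main contribution is the lower bounds, which rest on hiding an address from the denominator.

We first build two distributions that agree on polynomials of degree below $n^{1-\delta}$, together with polynomially many DNF tests. Every test accepts all points of one distribution, while each point of the other is rejected by half of the tests. We then add to the input an address that selects one test, encoded so that a circuit of top fanin $K$ can read it but polynomials of degree below $\Delta n^{-\delta}$ cannot.

After averaging over the encoding, a low-degree denominator is the same for every address. The numerators can then be summed into one polynomial that separates the two distributions, so their degree must be nearly linear. This use of an address is reminiscent of the cheat sheets of Aaronson et al. (2016).

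The two distributions come from the compose-and-compress method of Bun and Thaler (2017) and Sherstov and Wu (2019). In those works each round adds depth. We avoid this by leaving a gap at each round, as in the gapped compositions of Bouland et al. (2017), so that a constant number of random probes can decode it.

### 1.2. Organization

Section 2 fixes notation. Section 3 proves the upper bounds and states the learning consequence. Section 4 constructs the indistinguishable distributions, and Section 5 derives the lower bounds.

## 2. Preliminaries

### 2.1. Basic Notions

We write $[n]=\{1,\dots,n\}$. The *threshold degree* of $C$ is the least degree of a polynomial that is positive on $C^{-1}(1)$ and negative on $C^{-1}(0)$. Functions of threshold degree at most $d$ can be PAC learned by linear programming, with error $\epsilon$ and failure probability $\gamma$, in time $\mathrm{poly}(n^d,\frac1\epsilon,\log\frac1\gamma)$ (Blumer et al., 1989).

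**Claim 1** (Buhrman et al., 1999) *For $0<\eta\le\frac13$, the OR of $t$ bits is approximated within $\eta$ on all of $\{0,1\}^t$ by a polynomial of degree $O(\sqrt{t\log(1/\eta)})$.*

### 2.2. Indistinguishability

All measures have finite support in a real space. A signed measure $\phi$ has *order $D$* if $\sum_x\phi(x)p(x)=0$ for every polynomial $p$ of degree less than $D$. For distributions, $\mu\equiv_D\nu$ means that $\mu-\nu$ has order $D$. Considering one monomial at a time gives three facts:

- If $\mu$ and $\nu$ agree on every set of at most $D$ coordinates, then $\mu\equiv_D\nu$.
- If $\mu_i\equiv_D\nu_i$ for all $i$, then $\bigotimes\mu_i\equiv_D\bigotimes\nu_i$.
- If each $\phi_i$ has order $D_i$, then $\bigotimes\phi_i$ has order $\sum D_i$.

If $\mu\equiv_D\nu$ are supported on $C^{-1}(0)$ and $C^{-1}(1)$ respectively, then $C$ has threshold degree at least $D$.

Let $\mu\circ(\nu_0,\nu_1)$ denote the distribution obtained by drawing a bit string $x\sim\mu$ and replacing each $x_i$ by an independent sample from $\nu_{x_i}$. The next fact is standard (see Sherstov and Wu, 2019).

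**Claim 2** *If $\mu_0\equiv_D\mu_1$ and $\nu_0\equiv_d\nu_1$, then $\mu_0\circ(\nu_0,\nu_1)\equiv_{Dd}\mu_1\circ(\nu_0,\nu_1)$.*

**Proof** In the expansion of $\bigotimes_i(\nu_0+x_i(\nu_1-\nu_0))$, the coefficient of $\prod_{i\in S}x_i$ has order $d|S|$. So if $\deg p<Dd$, the expectation of $p$ given $x$ is a polynomial in $x$ of degree less than $D$. ■

### 2.3. AC⁰ Circuits

Top fanin $K$ means top fanin at most $K$. The width of a clause or term is its number of literals. In the lower bounds, "polynomial size" means $n^{c}$, where $c$ and the threshold for "large $n$" depend only on $\delta$. We may assume $\delta\le\frac13$. An AND of constantly many polynomial-size DNF formulae expands into a polynomial-size DNF formula.

## 3. Rational Function Representation

Section 3.1 proves part 1 of Theorem 1. Section 3.2 turns the approximants into PTFs.

### 3.1. Approximation with Two Degrees

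Let $C$ be as in part 1. We may assume that no clause mentions a variable twice. The following reduction is due to Bshouty (1996), Blum (1992) and Klivans and Servedio (2004).

**Claim 3** *For $t\in[n]$ there is a decision tree with leaves $v=1,2,\dots$ and conjunctions $\pi_v$ of width $O(\frac nt\log s)$ with two properties. At each leaf, every clause of $C$ is satisfied or has at most $t$ unfixed literals. Each input $x$ reaches the least $v$ with $\pi_v(x)=1$. For $t=n$ there is a single leaf and $\pi_1=1$.*

**Proof** Call a clause wide if it is not yet satisfied and has more than $t$ unfixed literals. While wide clauses remain, query an unfixed literal that occurs in at least a $t/2n$ fraction of them. After $j$ answers "true", at most $se^{-jt/2n}$ wide clauses remain. So each path has $O(\frac nt\log s)$ such answers.

Let $\pi_v$ be the conjunction of the literals answered "true" on the way to $v$, and order the leaves with "true" branches first. If $x$ reaches $v$, then $\pi_v(x)=1$. The conjunction of any earlier leaf contains the literal at which the two paths split, and that literal is false at $x$. ■

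**Proof of Theorem 1, part 1** At a leaf $v$, distribute the top OR over the ANDs. This writes the restriction of $C$ as one CNF formula with at most $s^K$ clauses of width at most $\min\{Kt,n\}$.

For each clause, use Claim 1 to approximate the indicator that it is violated within $s^{-K/2}/10$. Let $g_v$ be the sum of the squares of these polynomials. Then
$$\deg g_v=O\big(\sqrt{\min\{Kt,n\}\cdot K\log s}\big).$$
On inputs reaching $v$, we have $g_v\le0.01$ if $C=1$ and $g_v\ge0.81$ if $C=0$. So $1/(1+10g_v)$ is within $\frac19$ of $C$ there. Put
$$P=\sum_v W^{-v}\pi_v,\qquad Q=\sum_vW^{-v}\pi_v\,(1+10g_v).$$
For $W>0$, both are positive on the cube. As $W\to\infty$, the ratio $P(x)/Q(x)$ tends to $1/(1+10g_v(x))$ for the leaf $v$ that $x$ reaches. A large $W$ therefore gives the second type, and $t=n$ gives the first. ■

### 3.2. The Learning Consequence

**Proof of Theorem 2, upper bound** For $t=\lceil(n/K)^{2/3}\rceil$, the polynomial $P-Q/2$ sign-represents $C$ and has degree $O(\Delta\log n)$.

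For the other bound let $m=n^{3/5}k^{2/5}$. At most $kn/m=n^{2/5}k^{3/5}$ of the CNF formulae mention more than $m$ variables. Their OR has an approximant $P/Q$ with $P\ge0$, $Q>0$ and both degrees
$$O\big(n^{1/3}(n^{2/5}k^{3/5})^{2/3}\log n\big)=O(m\log n).$$
Each remaining formula equals a polynomial $h_j$ of degree at most $m$. Then $P-Q/2+Q\sum_jh_j$ sign-represents $C$. ■

Hence these circuits are PAC learnable in time $2^{\widetilde O(\Gamma)}\mathrm{poly}(\frac1\epsilon,\log\frac1\gamma)$. The second argument never uses $K$, so overlap $k$ gives time $2^{\widetilde O(n^{3/5}k^{2/5})}$ for any polynomial top fanin.

## 4. The Indistinguishable Distributions

Section 4.1 presents two elementary tools. Section 4.2 builds distributions that are separated by constant-width tests. Section 4.3 uses them to hide a bit.

### 4.1. Two Tools

The first tool is a variant of the dual polynomial for OR of Špalek (2008).

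**Claim 4** *Let $e\in\{2,4\}$, and let $T\ge2$ and $d\ge1$ be integers. There are distributions $U\equiv_dZ$ on $\{0,\dots,Td^e\}$ with $\Pr[U=0]=0$ and $0<\Pr[Z\ne0]\le8/T$. If $e=4$, then also $\mathbb E\,U\le8$ and $\mathbb E[Z\mid Z\ne0]\le8T$.*

**Proof** Take nodes $v_0=1$ and $v_j=Tj^e$ for $j\in[d]$. For $\deg p\le d$, Lagrange interpolation gives $p(0)=\sum_j\lambda_jp(v_j)$ with $\lambda_j=\prod_{i\ne j}v_i/(v_i-v_j)$. Rewrite this as
$$p(0)+\sum_{\lambda_j<0}|\lambda_j|\,p(v_j)=\sum_{\lambda_j>0}\lambda_j\,p(v_j).$$
Taking $p=1$ shows that the two sides have the same total mass, which is at least 1. Normalize the left side to get $Z$ and the right side to get $U$. Note that $\lambda_0>0$ and $\lambda_1\le-1/T$.

For $j\in[d]$,
$$\prod_{i\in[d]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le2,\qquad\prod_{i\in[d]\setminus\{j\}}\frac{i^2}{i^2+j^2}\le2^{1-j}.$$
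The node $v_0$ contributes a factor $1/(v_j-1)\le2/v_j$ to $|\lambda_j|$. So $|\lambda_j|\le4/v_j$ for both values of $e$, and $\Pr[Z\ne0]\le8/T$.

For $e=4$ we have the stronger bound $|\lambda_j|\le2^{3-j}/v_j$, so $\sum_{j\ge1}|\lambda_j|v_j\le8$. Hence $\mathbb E\,U=\mathbb E\,Z\le8$ and $\mathbb E[Z\mid Z\ne0]\le8/|\lambda_1|\le8T$. ■

The second tool removes the upper tail of a sum without changing any small marginal. Its proof is a covering argument over the cosets of a code. For unbiased bits, Boppana et al. (2019) give sharper bounds on the support.

**Claim 5** *Let $X=(X_1,\dots,X_M)$ have independent, finitely supported coordinates in $[0,B]$. Let $\theta=\sum_i\mathbb EX_i$, and let $D\ge1$ be an integer. There is a random vector $X'$ such that:*

1. *$X'$ and $X$ agree in distribution on every set of at most $D$ coordinates;*
2. *$\Pr[X'=x]\le2\Pr[X=x]$ for all $x$;*
3. *always $\sum_iX'_i\le2\theta+B(3+D\ln(2M))$.*

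**Proof** Take a prime $q\in[M,2M]$ and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Let $G_i$ be the quantile function of $X_i$ on $(0,1]$, and put $H_i(c)=G_i((c+1)/q)$ for $0\le c<q$. Since $G_i$ is nondecreasing, the average of $H_i$ is at most $\mathbb EX_i+B/q$.

For a polynomial $g$ over $\mathbb F_q$ of degree less than $D$ and a shift $v\in\mathbb F_q^M$, put $c_i=g(i)+v_i\in\mathbb F_q$ and $S_g=\sum_iH_i(c_i)$. For fixed $g$ and uniform $v$, the $c_i$ are independent and uniform. Since $\exp(x)\le1+2x$ on $[0,1]$,
$$\mathbb E_v\sum_g\exp(S_g/B)\le q^D\exp(2\theta/B+2).$$
By Markov's inequality, at least half of the shifts make every $S_g$ obey the bound in item 3. Call these shifts good.

Draw independently a uniform good $v$, a uniform $g$, and uniform $\xi_1,\dots,\xi_M\in(0,1]$. Set $X'_i=G_i((c_i+\xi_i)/q)$. For each $v$, any $D$ or fewer of the $c_i$ are independent and uniform, which gives item 1. Without conditioning on $v$ being good, $X'$ would have the law of $X$, which gives item 2. Item 3 follows from $X'_i\le H_i(c_i)$. ■

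### 4.2. Tests of Constant Width

To *erase* a bit is to change it from 1 to 0.

**Claim 6** *For every $\delta>0$ there is a constant $w$ such that the following holds for all large $n$ and all $N\in[n]$. There are an integer $D\in[Nn^{-\delta},N]$, distributions $\mu_0\equiv_D\mu_1$ on $\{0,1\}^N$, and a random monotone DNF formula $f$ of width at most $w$, such that:*

1. *each point of $\operatorname{supp}\mu_0$ is accepted with probability at most $1/n$;*
2. *$f$ always accepts every string obtained from a point of $\operatorname{supp}\mu_1$ by fewer than $D$ erasures.*

*If $N=1$, then $f$ is deterministic.*

**Proof** If $N\le n^\delta$, take $D=1$, the point masses at $0^N$ and $1^N$, and the test that reads the first bit. Otherwise fix an integer $\kappa$ with $9/(\kappa+9)<\delta$, and set
$$A=\lfloor N^{1/(\kappa(\kappa+9))}\rfloor,\quad d=A^\kappa,\quad m=dA^2,\quad T=32A,\quad h=\kappa(\kappa+10)+3.$$
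Since $A\ge n^{\Omega(1)}$, there is a constant integer $R$ with $A^{-R}\le n^{-4}$.

*Encoding one bit.* A bit will be encoded by a row of $m$ counters. Take $U,Z$ from Claim 4 with $e=4$, and let $\nu_1=U^{\otimes m}$.

To define $\nu_0$, apply Claim 5 with independence parameter $d$ to $m$ independent indicators of mean $\Pr[Z\ne0]$. Fill the indicated positions with independent samples of $Z$ conditioned on $Z\neq0$, and fill the other positions with 0. Then $\nu_0\equiv_dZ^{\otimes m}\equiv_d\nu_1$.

Under $\nu_1$ all counters are positive. Under $\nu_0$ the number of positive counters is at most
$$16m/T+3+d\ln(2m)\le m/A.$$

*The induction.* For $\ell=0,\dots,\kappa$ we construct distributions $\mu_0^\ell\equiv_{d^\ell}\mu_1^\ell$ on $N_\ell\le d^{\ell+4}A^{5\ell}$ bits. Note that $N_\ell\le d^{\kappa+9}\le N$. We also construct a random monotone DNF test of width at most $(hR)^\ell$ such that:

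- (a) each point of $\operatorname{supp}\mu_0^\ell$ is accepted with probability at most $\ell n^{-3}$;
- (b) each string obtained from a point of $\operatorname{supp}\mu_1^\ell$ by fewer than $d^\ell$ erasures is rejected with probability $O(A^{-2})$.

For $\ell=0$, use a single bit, the two point masses, and the test that reads the bit. We now pass from $\ell$ to $\ell+1$.

*Composition.* By Claim 2, the two distributions $\mu^\ell_\beta\circ(\nu_0,\nu_1)$, for $\beta\in\{0,1\}$, are related by $\equiv_{d^{\ell+1}}$. Each has $M=N_\ell m<A^h$ counters.

*Truncation.* Condition on the string $x\sim\mu_\beta^\ell$ and on the set of positive counters. The counters are then independent, bounded by $Td^4$, and of mean at most $8T$. Replace each such conditional distribution using Claim 5 with independence parameter $d^{\ell+1}$.

This preserves both the relation $\equiv_{d^{\ell+1}}$ and the set of positive counters. The counters $c_1,\dots,c_M$ now always sum to at most
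$$L=\big\lceil16TM+Td^4(3+d^{\ell+1}\ln(2M))\big\rceil=O(d^{\ell+5}A^{5\ell+3}).$$

*Compression.* Put $c_0=L-\sum_{j\ge1}c_j$. Form a list of length $L$ that contains each name $j\in\{0,\dots,M\}$ exactly $c_j$ times, in uniformly random order. Write each name with $h$ digits in base $A$, and write each digit as a unit vector in $\{0,1\}^A$. This defines $\mu_\beta^{\ell+1}$ on
$$N_{\ell+1}=LhA\le d^{\ell+5}A^{5\ell+5}$$
bits.

We check indistinguishability by the symmetrization of Ambainis (2005). Given the counters, the probability that $r$ specified positions hold specified names, with $r_j$ of these names equal to $j$, is
$$\frac{\prod_jc_j(c_j-1)\cdots(c_j-r_j+1)}{L(L-1)\cdots(L-r+1)}.$$
This has degree at most $r$ in $c_1,\dots,c_M$. A monomial of degree $r$ in the new bits reads at most $r$ positions. Hence $\mu_0^{\ell+1}\equiv_{d^{\ell+1}}\mu_1^{\ell+1}$.

*The new test.* Let $V_j$ be the OR, over list positions, of the AND of the $h$ bits that spell the name $j$. On a string without erasures, $V_j=1$ exactly when $c_j>0$.

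Draw the old test. Independently, for each row $i$, draw $R$ independent uniform counters $j_1,\dots,j_R$ from that row, and substitute $V_{j_1}\wedge\dots\wedge V_{j_R}$ for $x_i$. The result is a monotone DNF formula of width at most $(hR)^{\ell+1}$.

For (a), fix a point of $\operatorname{supp}\mu_0^{\ell+1}$ and a string $x$ from which it arises. A row with $x_i=1$ is always decoded correctly. A row with $x_i=0$ is decoded wrongly with probability at most $A^{-R}$. So the acceptance probability grows by at most $N_\ell A^{-R}\le n^{-3}$.

For (b), fix a point of $\operatorname{supp}\mu_1^{\ell+1}$ arising from $x$, and make fewer than $d^{\ell+1}$ erasures. Each erasure affects one list position, so fewer than $d^{\ell+1}$ positive counters have $V_j=0$. Fewer than $d^\ell$ rows therefore contain $d$ or more such counters. Obtain $x'$ from $x$ by setting the bits of those rows to 0.

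By induction, the old test has a term satisfied by $x'$, except with probability $O(A^{-2})$. Each of the constantly many variables in that term is decoded as 1, except with probability at most $Rd/m=RA^{-2}$. This completes the induction.

*Conclusion.* Take $\ell=\kappa$ and pad with zeros to $N$ bits. Then $D=d^\kappa$ satisfies $N\ge D\ge N^{1-\delta}\ge Nn^{-\delta}$.

Finally we use the union bound of Lautemann (1983). Each of the at most $2^N$ strings in item 2 is rejected with probability at most $\frac12$. So the OR of $N+1$ independent tests accepts all of them with probability at least $\frac12$. Let $f$ be this OR, conditioned on that event. It accepts a given point of $\operatorname{supp}\mu_0$ with probability at most $2(N+1)\kappa n^{-3}\le1/n$. ■

### 4.3. Hiding a Bit

The next claim has separate orders $a$ and $b$, for use against the numerator and the denominator.

**Claim 7** *Fix $\delta>0$ and let $n$ be large. Let $N\in[n]$, let $a,b\in[3n]$, and let $1\le r<n/2$ be an integer. There are distributions on at most $n^\delta(N+a)(1+b/N)^2$ bits with*
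$$\Lambda_0\equiv_b\Lambda_*\equiv_a\Lambda_1,\qquad\Lambda_1\le2\Lambda_*\ \text{ pointwise}.$$
*There is also a family of at most $Nr$ polynomial-size DNF formulae such that each accepts all of $\operatorname{supp}\Lambda_1$, and any $r$ or fewer points of $\operatorname{supp}\Lambda_0$ are simultaneously rejected by one of them. If $N=1$, one formula suffices.*

**Proof** Take $D,\mu_0,\mu_1,f$ from Claim 6 with $\delta/5$, and set
$$T=\lceil64N/D\rceil,\qquad d=\lceil b/D\rceil,\qquad m=\lceil(a/D)\ln^2n\rceil.$$
Take $U,Z$ from Claim 4 with $e=2$. A block consists of $Td^2$ bits. Let $\sigma$ and $\tau$ be the distributions on blocks in which the number of zeros follows $U$ and $Z$ respectively, and the zeros are placed uniformly.

Given the number of zeros, the expectation of a polynomial is a polynomial in that number of no larger degree. So $\sigma\equiv_d\tau$. Define
$$\Lambda_0=\mu_0\circ(\sigma^{\otimes m},\tau^{\otimes m}),\qquad\Lambda_*=\mu_1\circ(\sigma^{\otimes m},\tau^{\otimes m}).$$
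Claim 2 gives $\Lambda_0\equiv_b\Lambda_*$. The number of bits is
$$NmTd^2\le65(\ln^2n)(N/D)^4(N+a)(1+b/N)^2,$$
which is within the stated bound because $N/D\le n^{\delta/5}$.

A $\sigma$-block is never all ones. Say that a $\tau$-block *fails* if it is not all ones, which happens with probability at most $8/T$.

To define $\Lambda_1$, draw $y\sim\mu_1$. Draw the failure indicators of the $\tau$-blocks from Claim 5 with independence parameter $a$. Then fill in all blocks independently, conditioning each $\tau$-block on its indicator. Items 1 and 2 of Claim 5 give $\Lambda_1\equiv_a\Lambda_*$ and $\Lambda_1\le2\Lambda_*$. By item 3, the number of failures is at most
$$16Nm/T+3+a\ln(2Nm)\le Dm/4+O(a\ln n)<Dm.$$

For a string $z$, let $\hat z_i=1$ if one of the $m$ blocks belonging to coordinate $i$ is all ones. Under $\Lambda_1$, the string $\hat z$ arises from $y$ by fewer than $D$ erasures, so $f(\hat z)=1$ always. Under $\Lambda_0$ we have $\hat z\le y$ for some $y\in\operatorname{supp}\mu_0$. By monotonicity, $f(\hat z)=1$ then has probability at most $1/n$ over the choice of $f$.

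Each $\hat z_i$ is a DNF formula with $m$ terms, and $f$ is monotone of constant width. So $f(\hat z)$ is a polynomial-size DNF formula in $z$.

Draw $Nr$ independent copies of $f$. There are at most $2^{Nr}$ relevant $r$-tuples of strings $\hat z$. The probability that some tuple is not entirely rejected by any copy is at most $2^{Nr}(r/n)^{Nr}<1$. If $N=1$, all copies coincide. ■

## 5. The Lower Bounds

Section 5.1 builds the circuit with a hidden address. Section 5.2 completes the proofs of both theorems.

### 5.1. The Hard Circuit

**Claim 8** *Fix $\delta>0$, let $n$ be large, and let $K\in[n]$. There are a polynomial-size $\Pi_3$-circuit $G$ of top fanin $K$ on $n$ variables and distributions $\Phi_1,\Phi_0,\Phi'$ such that $G=1$ on $\operatorname{supp}\Phi_1$, $G=0$ on $\operatorname{supp}\Phi_0$, and*
$$\Phi_1\equiv_{n^{1-\delta}}\tfrac12(\Phi_0+\Phi'),\qquad\Phi_0\equiv_{\Delta n^{-\delta}}\Phi'.$$

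**Proof** Let $A=\lceil n^{\delta/4}\rceil$ and $h=\lceil4/\delta\rceil$. An address is an element $u\in[A]^h$. The number of addresses is $H=A^h$, and $n\le H\le n^{O(1)}$.

*The tests.* Claim 6 with $\delta/4$ gives distributions $\mu_0\equiv_{n^{1-\delta}}\mu_1$ on strings $y$ of $\lfloor n/2\rfloor$ bits. Draw an independent test $f_u$ for each address. A fixed $y\in\operatorname{supp}\mu_0$ is accepted by more than half of them with probability at most $2^Hn^{-H/2}<2^{-n}$. So we can fix the tests so that every such $y$ is rejected by at least half.

*The address.* Write $u$ as $r=hA\le n^{\delta/2}$ bits, where bit $(i,j)$ is 1 exactly when $u_i=j$. Put
$$b=\Delta n^{-\delta},\qquad N=\max\{1,\lfloor Kn^{-\delta}\rfloor\}.$$
Then $1\le b/N\le2(n/K)^{1/3}$. Apply Claim 7 with $\delta/4$ and with both orders equal to $\lceil b\rceil$. It supplies $\Lambda_0\equiv_b\Lambda_1$ and at most $K$ formulae $g_v$.

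Encode each address bit $(i,j)$, of value $\beta$, by an independent sample $z_{i,j}\sim\Lambda_\beta$. Let $\alpha_u$ be the resulting distribution of $z$. Then $\alpha_u\equiv_b\alpha_{u'}$ for all $u,u'$. The length of $z$ is at most
$$r\,n^{\delta/4}\cdot3b\cdot(3b/N)^2\le108\,n^{1-\delta/4}\le n/2.$$

*The circuit.* Define
$$G(y,z)=\bigwedge_v\ \bigvee_{u\in[A]^h}\Big(f_u(y)\wedge\bigwedge_{i\in[h]}g_v(z_{i,u_i})\Big),$$
padded with unused variables. Since $h$ is constant, each OR expands into a polynomial-size DNF formula.

If $z\in\operatorname{supp}\alpha_u$, then $G(y,z)=f_u(y)$. Indeed, every $g_v$ accepts the encodings of ones, so $f_u(y)=1$ implies $G=1$. Some $g_v$ rejects all the encodings of zeros in $z$. For that $v$ every address other than $u$ contributes 0, so $f_u(y)=0$ implies $G=0$.

*The distributions.* Each distribution draws $y$, then $u$, then $z\sim\alpha_u$.

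- For $\Phi_1$, take $y\sim\mu_1$ and $u$ uniform.
- For $\Phi_0$, take $y\sim\mu_0$ and $u\sim\rho_y$, where $\rho_y$ is uniform on $\{u:f_u(y)=0\}$.
- For $\Phi'$, take $y\sim\mu_0$ and choose $u$ with probability $2/H-\rho_y(u)$. This is nonnegative because at least half of the tests reject $y$.

The values of $G$ on the supports are as claimed. In the mixture $\frac12(\Phi_0+\Phi')$ the address is uniform and independent of $y\sim\mu_0$, which gives the first relation. For fixed $y$, a polynomial of degree less than $b$ has the same expectation under every $\alpha_u$, which gives the second. ■

### 5.2. Proofs of the Theorems

**Proof of Theorem 1, part 2** Take $G$ from Claim 8 with $\delta/2$. Suppose that $P/Q$ approximates $G$ and that both degrees are at most $n^{1-\delta}$. For each $F\in\{P,Q,Q-P\}$, the first relation of Claim 8 gives
$$\mathbb E_{\Phi_1}F^2=\tfrac12\mathbb E_{\Phi_0}F^2+\tfrac12\mathbb E_{\Phi'}F^2\ge\tfrac12\mathbb E_{\Phi_0}F^2.$$
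If moreover $\deg F\le\Delta n^{-\delta}$, the two relations together give $\mathbb E_{\Phi_1}F^2=\mathbb E_{\Phi_0}F^2$.

On the other hand, the approximation guarantee yields
$$\tfrac19\mathbb E_{\Phi_1}Q^2\ge\mathbb E_{\Phi_1}(Q-P)^2\ge\tfrac12\mathbb E_{\Phi_0}(Q-P)^2\ge\tfrac29\mathbb E_{\Phi_0}Q^2$$
and
$$\mathbb E_{\Phi_1}P^2\ge\tfrac49\mathbb E_{\Phi_1}Q^2\ge\tfrac29\mathbb E_{\Phi_0}Q^2\ge2\,\mathbb E_{\Phi_0}P^2.$$
Both $\mathbb E_{\Phi_1}Q^2$ and $\mathbb E_{\Phi_1}P^2$ are positive. So the equality fails for $F=Q$ and for $F=P$, and both degrees exceed $\Delta n^{-\delta}$.

Let $C=\neg G$. We have proved the statement about $\neg C$. If $P/Q$ shows that $C$ has type $(a,b)$, then $(Q-P)/Q$ shows that $G$ has type $(\max\{a,b\},b)$. Since $\Delta\le n$, the statement about $C$ follows. ■

**Proof of Theorem 1, part 3** The hypothesis implies $b\le n$. Apply Claim 7 with $\delta/2$, $N=K$, $r=1$ and orders $2a+1$ and $2b+1$. The number of bits is at most
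$$8n^{\delta/2}(K+a)(1+b/K)^2\le n.$$
Let $C$ be the negation of the AND of the resulting formulae. It is a $\Sigma_3$-circuit of top fanin $K$, with $C=1$ on $\operatorname{supp}\Lambda_0$ and $C=0$ on $\operatorname{supp}\Lambda_1$. If $P/Q$ is an approximant of type $(a,b)$, then
$$\mathbb E_{\Lambda_1}P^2\le\tfrac19\mathbb E_{\Lambda_1}Q^2\le\tfrac29\mathbb E_{\Lambda_*}Q^2=\tfrac29\mathbb E_{\Lambda_0}Q^2\le\tfrac12\mathbb E_{\Lambda_0}P^2.$$
Since $a\le b$, we also have $\mathbb E_{\Lambda_1}P^2=\mathbb E_{\Lambda_*}P^2=\mathbb E_{\Lambda_0}P^2>0$. This is a contradiction. ■

**Proof of Theorem 2, lower bound** Put
$$J=\big\lfloor\min\{K/k,\,(n/k)^{2/5}\}\big\rfloor,\qquad n'=\lfloor n/J\rfloor.$$
Then $n'\ge k$ and $n'\ge\frac12n^{3/5}k^{2/5}$. Take $G$ from Claim 8 with $\delta/2$, on $n'$ variables and with top fanin $k$. The AND of $J$ copies of $G$ on disjoint variables has top fanin at most $K$ and overlap at most $k$.

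We use an odd-parity mixture, as in Sherstov and Wu (2019). With $\bar\Phi=\frac12(\Phi_0+\Phi')$, let
$$\Psi=\bar\Phi^{\otimes J}-2^{-J}(\Phi'-\Phi_0)^{\otimes J}.$$
Expanding shows that $\Psi$ is the uniform mixture of those products of $\Phi_0$ and $\Phi'$ that have an odd number of factors $\Phi_0$. So the AND is 0 on $\operatorname{supp}\Psi$, while it is 1 on $\operatorname{supp}\Phi_1^{\otimes J}$.

The difference $\Phi_1^{\otimes J}-\bar\Phi^{\otimes J}$ has order $(n')^{1-\delta/2}$. The difference $\bar\Phi^{\otimes J}-\Psi$ has order $J(n')^{1/3-\delta/2}k^{2/3}$. The threshold degree is therefore at least
$$n^{-\delta/2}\min\{n',\,J(n')^{1/3}k^{2/3}\}=\Omega\big(n^{-\delta/2}\min\{n^{3/5}k^{2/5},\,n^{1/3}(Jk)^{2/3}\}\big).$$
Since $Jk\ge\frac12\min\{K,n^{2/5}k^{3/5}\}$, this is at least $\Gamma n^{-\delta}$ for large $n$. Negating the circuit gives the required $\Sigma_3$-circuit. ■

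We close with three remarks.

First, the table is insensitive to the error. For error $\epsilon\le\frac13$, approximate the clauses in Section 3.1 within $\epsilon s^{-K/2}/2$ and use $1+2g_v/\epsilon$ in the denominator. This replaces $K\log s$ by $K\log s+\log(1/\epsilon)$ in the degree of $g_v$. So the same table holds at the error $n^{-\Theta(\log n)}$ used by Ding et al. (2017).

Second, the hard circuits are obtained by the probabilistic method, and the exponent of their size grows as $\delta\to0$. We do not know whether the factors $n^\delta$ can be made polylogarithmic.

Third, Theorem 2 determines, up to these factors, the degree needed to learn these circuits as PTFs. It is not a lower bound on the running time of arbitrary PAC learners.
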